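# How Much Epsilon Is Usable in Privacy as a Service

Claude

*Autonomous unpublished manuscript*

**Abstract:** Endogenous differential privacy (Krehbiel, PoPETs 2019) lets $\epsilon$ and $\delta$ shrink as the total demand $s$ for privacy among $n$ data subjects grows, while protecting the individual demands. This work asks how much of the advertised $\epsilon$ can then be spent on an arbitrary purely differentially private analysis. For power-law guarantees, we find the usable fraction exactly as $s\to\infty$ with $s/n\to0$. For $\epsilon=1/\sqrt{s+1}$ and $\delta=e^{-2\lambda\sqrt s}$, it is $1-\sqrt{\lambda(2-\lambda)}$ when $0<\lambda<1$ and zero when $\lambda\ge1$. The lower bound applies to all mechanisms, and a black-box reduction approaches it at all large demands simultaneously. Krehbiel's introductory guarantee is the critical case $\lambda=1$. Under it, the optimal error for $m$ counts is $\Theta(\min\{n,\,m\sqrt s+m^2\})$ once $s$ exceeds a constant times $\ln^2(2m)$. For Krehbiel's privacy market, with its recommended noise function and purely private analyses, no mechanism attains the claimed factor of 3 between the guarantee and the parameter of the analysis. The infimum of the attainable factors at large demand is $2+\sqrt2$.

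**Keywords:** differential privacy, data-dependent privacy, lower bounds, markets for privacy

## 1 Introduction

A service that sells privacy has to ask its customers how much they want, and the answers are themselves sensitive. A customer who offers a large premium to keep her browsing history from advertisers has already said something about that history. If the premiums determine how much noise goes into published statistics, then the noise can betray the premiums.

One remedy is to hold the mechanism to the smallest $\epsilon$ it could ever select, but then there is little point in asking. Krehbiel [13] proposed a weaker requirement, *endogenous differential privacy*, under which each input is protected at the level selected for that input. The intention is that when customers ask for little privacy, the analyst can run any standard private analysis with a correspondingly large parameter.

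How large can that parameter be? This work shows that the answer depends on $\delta$, and on the guarantees promised at demands far above the actual one. For the guarantees proposed in [13], we determine it up to lower-order terms.

### 1.1 Related Works

The difficulty of protecting privacy preferences is identified in [11], and [18] extends the resulting impossibility theorem using hybrids that raise a subject's valuation. The closest negative result to ours is a folklore observation, attributed to Nissim, Vadhan and Xiao and recorded in [4]. If any one subject can switch to the strictest budget $(\epsilon^*,\delta^*)$, and the switch is protected at that budget, then the mechanism is $(2\epsilon^*,(1+e^{\epsilon^*})\delta^*)$-differentially private. The model of [13] avoids this argument because a single subject moves $\epsilon$ only slightly.

Data-dependent parameters also appear in the tailored privacy of [14]. For binary outputs and $\delta=0$, optimal mechanisms with an edge-dependent $\epsilon$ are derived in [20] by propagating constraints along paths. The best rate at which the guarantee for a count can improve with that count is found in [10]. Mechanisms for confidential per-record budgets are given in [3, 6, 9], and [2] proves packing bounds for public heterogeneous budgets. To our knowledge, no earlier work determines the tradeoff between a data-dependent $\delta$ and the usable part of $\epsilon$.

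Our proofs borrow several ideas. The lower bounds refine the packing method of [12] by removing independent secrets one at a time, as is done in one-run privacy auditing [19]. Using the output distribution on a fixed input as a base measure follows [1]. Our reduction is in the spirit of propose-test-release [7], stops at the first successful coin as permute-and-flip does [15], and in one version uses the recursion from optimal partition selection [5]. Heavy-tailed noise for data-dependent scales is used in [9, 17].

### 1.2 Overview

Suppose each subject reports a preference in $[0,1]$, and the guarantee $(\epsilon(s),\delta(s))$ depends on the sum $s$ of these preferences. Our main result has the following special case.

**Theorem 1.1** (Usable epsilon, informal)**.** Let $\epsilon(s)=1/\sqrt{s+1}$ and $\delta(s)=e^{-2\lambda\sqrt s}$ with $0<\lambda\le1$, and define $\kappa\in[0,1)$ by
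$$(1-\kappa)^2+(1-\lambda)^2=1 .$$
Let $s\to\infty$ with $s/n\to0$. For any $0<\kappa'<\kappa$, an endogenously private mechanism can run any purely private analysis with parameter at least $\kappa'\epsilon(s)$, with probability $1-o(1)$. For any $\kappa'>\kappa$, some task is solved with probability $1/3$ under standard $\kappa'\epsilon(s)$-differential privacy, but only with probability $o(1)$ under endogenous privacy.

The intuition is as follows. Suppose an analysis with parameter $\rho$ is run at demand $s$. As the demand rises, the probability of running it can fall only at rate $\epsilon-\rho$, since the analysis consumes $\rho$ of each step's allowance. It can be dropped altogether once that probability reaches $\delta$. This suggests that the largest usable parameter is
$$\sup_{t>s}\ \frac{\int_s^t\epsilon-\ln(1/\delta(t))}{t-s}.$$
Theorems 3.3 and 4.1 confirm this asymptotically for power-law guarantees, with no assumption on how the mechanism works.

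The introductory example of [13] releases a single count under the guarantee with $\lambda=1$, exactly where $\kappa$ reaches zero. Section 3.3 shows what this guarantee costs on richer tasks. Section 4.3 treats arbitrary monotone guarantees with $\epsilon(s)\to0$, and characterizes those that admit a black-box rule for choosing a positive parameter independently of $n$. Section 4.4 derives the constant $2+\sqrt2$ for the privacy market.

## 2 Preliminaries

Two vectors of $n$ rows are *neighbors* if they differ in at most one row. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private [8] if for all neighbors $x,x'$ and events $E$,
$$\Pr[\mathcal M(x)\in E]\le e^{\epsilon}\Pr[\mathcal M(x')\in E]+\delta. \tag{1}$$
We write *$\rho$-private* for $(\rho,0)$-differentially private. An *analysis* is a family $\mathcal A=(\mathcal A_\rho)_{\rho>0}$ in which $\mathcal A_\rho$ is $\rho$-private. We write $\mathrm{Lap}(b)$ for centered Laplace noise of scale $b$, and $x^+$ for $\max(x,0)$.

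## 3 Lower Bounds for Endogenous Privacy

### 3.1 A Model of Demand-Dependent Guarantees

An input $x=(\mathbf d,\mathbf v)$ has rows $(d_i,v_i)\in\mathcal D\times[0,1]$, and its *demand* is $s=\sum_i v_i$. As in [13], a neighbor may change both entries of a row. Our lower bounds also hold if preferences are restricted to bits.

**Definition 3.1** (Endogenous privacy)**.** A *schedule* is a pair of nonincreasing functions $\epsilon:[0,\infty)\to(0,\infty]$ and $\delta:[0,\infty)\to[0,1]$ with $\epsilon(1)<\infty$. A mechanism is *endogenously private* for the schedule if (1) holds for all neighbors $x,x'$ with parameters $(\epsilon(s),\delta(s))$, where $s$ is the larger of their two demands. An infinite $\epsilon(s)$ imposes no constraint.

This is [13, Definition 3.6] for a privacy level determined by the demand. That definition requires both directions of (1) at the level of either input, so the larger demand gives the binding constraint.

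**Definition 3.2** (Power schedule)**.** Let $0<\theta<1$, $\lambda>0$, $A\ge1$, and $\Phi(s)=As^{1-\theta}/(1-\theta)$. A *$(\theta,\lambda)$-power schedule with scale $A$* satisfies, for all $s\ge2$,
$$\Phi'(s+1)\le\epsilon(s)\le\Phi'(s-1),\qquad \lambda\Phi(s-1)\le\ln\frac1{\delta(s)}\le\lambda\Phi(s+1).$$

The schedule of Theorem 1.1 has $\theta=1/2$ and $A=1$. Put $B=As^{1-\theta}\ge s^{1-\theta}$. As $s\to\infty$, uniformly in $A$ and in bounded $t\ge1$,
$$\epsilon(ts)=\frac Bs\left(t^{-\theta}+o(1)\right),\qquad \ln\frac1{\delta(ts)}=B\left(\frac{\lambda t^{1-\theta}}{1-\theta}+o(1)\right). \tag{2}$$

The usable fraction will be
$$\kappa=\kappa(\theta,\lambda)=\sup_{t>1}\frac{g(t)}{t-1},\qquad\text{where}\quad g(t)=\frac{(1-\lambda)t^{1-\theta}-1}{1-\theta}.$$
The ratio tends to $-\infty$ as $t\downarrow1$ and to $0$ as $t\to\infty$. If $\lambda\ge1$, it is always negative, so $\kappa=0$. If $\lambda<1$, it has a positive maximum at some $\tau>1$, and the first-order condition gives
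$$g(\tau)=\kappa(\tau-1),\qquad \kappa=(1-\lambda)\tau^{-\theta}. \tag{3}$$
For $\theta=1/2$, eliminating $\tau$ gives $(1-\lambda)^2=2\kappa-\kappa^2$. Since $\kappa<1$,
$$\kappa(1/2,\lambda)=1-\sqrt{\lambda(2-\lambda)}\qquad(0<\lambda\le1). \tag{4}$$

### 3.2 Packing One Block at a Time

**Theorem 3.3.** Fix $\theta$, $\lambda$ and $\kappa'>\kappa(\theta,\lambda)$. Consider any sequence of $(\theta,\lambda)$-power schedules, of possibly varying scale, and preference vectors $\mathbf v\in[0,1]^n$ with $s\to\infty$ and $s/n\to0$. For all but finitely many terms, there is a finite set of databases $\{\mathbf d^Y\}$ over a finite universe such that:

1. some $\kappa'\epsilon(s)$-private mechanism outputs $Y$ on each $\mathbf d^Y$ with probability at least $1/3$;
2. every endogenously private mechanism outputs $Y$ on $(\mathbf d^Y,\mathbf v)$ with probability $o(1)$ when $Y$ is uniform.

All our lower bounds use one chain of inputs. Given $x_0=(\mathbf d,\mathbf v)$ of demand $s$, number the subjects so that $v_1\le\dots\le v_n$. Fix $d^*\in\mathcal D$, and let $x_j$ be $x_0$ with its first $j$ rows replaced by $(d^*,1)$. Each step erases one row of data and also pushes the demand up. Since $v_1+\dots+v_j\le js/n$, the demand of $x_j$ is at least
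$$s_j:=s+j(1-s/n)\ \ge\ \max(j,s).$$
Hence every endogenously private $\mathcal M$ satisfies
$$\Pr[\mathcal M(x_{j-1})\in E]\le e^{\epsilon(s_j)}\Pr[\mathcal M(x_j)\in E]+\delta(s_j). \tag{5}$$
Write $L_s(r)=\sum_{j=1}^r\epsilon(s_j)$ and $L(r)=\sum_{j=1}^r\epsilon(j)$, so that $L_s(r)\le L(r)$.

The hard task has integer parameters $b,T,N$ with $r=bT\le n$. Let $\mathcal D=[N]$, and split the first $r$ rows into $T$ consecutive blocks of size $b$. For $Y\in[N]^T$, the database $\mathbf d^Y$ has $Y_i$ in every row of block $i$, and $1$ in the remaining rows.

**Lemma 3.4.** There is an analysis $\mathcal A$ such that $\mathcal A_\rho(\mathbf d^Y)=Y$ with probability at least $1/3$ whenever $N\le e^{\rho b}/(3T)$.

*Proof.* Let $\mathrm{dist}(\mathbf d,Y)$ be the number of the first $r$ rows in which $\mathbf d$ differs from $\mathbf d^Y$. By convexity, $e^{-\rho(b-c)}\le e^{-\rho b}+c/b$ for $0\le c\le b$. Applying this to the number $c$ of occurrences of each symbol in each block gives
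$$\sum_Y e^{-\rho\,\mathrm{dist}(\mathbf d,Y)}\le Z:=(1+Ne^{-\rho b})^T .$$
Let $\mathcal A_\rho$ output each $Y$ with probability $e^{-\rho\,\mathrm{dist}(\mathbf d,Y)}/(2Z)$, and output $\bot$ otherwise.

The probability of each $Y$ changes by a factor of at most $e^\rho$ between neighbors. If $a,a'\le1/2$ are the probabilities of not outputting $\bot$ on two neighbors, then
$$1-a\le1-a'+(e^\rho-1)a\le e^\rho(1-a').$$
So $\mathcal A_\rho$ is $\rho$-private. Under the stated condition $Z\le e^{1/3}<3/2$, so the success probability $1/(2Z)$ exceeds $1/3$. □

An ordinary packing argument multiplies the $j$th additive error in (5) by $e^{L_s(j-1)}$. The next lemma also divides it by $N$ for each block already erased. This saving is what makes the bound tight.

**Lemma 3.5** (Block packing)**.** For any schedule, any endogenously private $\mathcal M$, and uniform $Y$,
$$\Pr[\mathcal M(\mathbf d^Y,\mathbf v)=Y]\le\frac{e^{L_s(r)}}{N^T}+\sum_{j=1}^r\frac{\delta(s_j)\,e^{L_s(j-1)}}{N^{\lfloor(j-1)/b\rfloor}} .$$

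*Proof.* Let $x_j^Y$ be the chain starting at $(\mathbf d^Y,\mathbf v)$. Let $E_j^Y$ be the set of tuples that agree with $Y$ in all coordinates $i>\lfloor j/b\rfloor$. Define $a_j=\Pr[\mathcal M(x_j^Y)\in E_j^Y]$, where the probability includes the choice of $Y$. Then $a_0$ is the quantity to be bounded, and $a_r\le1$. Averaging (5) over $Y$ gives
$$a_{j-1}\le e^{\epsilon(s_j)}\Pr[\mathcal M(x_j^Y)\in E_{j-1}^Y]+\delta(s_j).$$

If $b$ does not divide $j$, the probability on the right is $a_j$. If $j=ib$, then $E_{j-1}^Y$ is $E_j^Y$ with the added requirement that coordinate $i$ equal $Y_i$. Neither $x_j^Y$ nor $E_j^Y$ depends on $Y_i$, so the probability on the right is $a_j/N$. Unrolling the recursion proves the lemma. □

*Proof of Theorem 3.3.* Choose $\kappa<\kappa_1<\kappa'$, and then a constant $z>1$ with
$$\frac{z^{1-\theta}-1}{1-\theta}-\kappa_1(z-1)\le-1 .$$
With $B=As^{1-\theta}$, set
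$$b=\lceil s^{(1+\theta)/2}\rceil,\qquad T=\lceil(z-1)s/b\rceil,\qquad N=\lceil e^{\kappa_1Bb/s}\rceil .$$
Then $b=o(s)$ and $r=(z-1+o(1))s$, so eventually $r\le n$. For $\rho=\kappa'\epsilon(s)$, (2) gives $\rho b=(\kappa'+o(1))Bb/s$. Since $Bb/s\ge s^{(1-\theta)/2}$ and $T=O(s)$, eventually $N\le e^{\rho b}/(3T)$. Lemma 3.4 proves the first claim.

For the second, write $t=1+j/s$. Because $s/n\to0$, we have $s_j=(t+o(1))s$ uniformly in $j\le r$. By (2) and a Riemann sum,
$$L_s(j)=B\left(\frac{t^{1-\theta}-1}{1-\theta}+o(1)\right).$$
Also $\lfloor(j-1)/b\rfloor\ln N\ge\kappa_1B(j-b)/s=B(\kappa_1(t-1)-o(1))$.

The first term in Lemma 3.5 is therefore at most $e^{-(1-o(1))B}$, and the $j$th summand is at most
$$\exp\big(B\,[\,g(t)-\kappa_1(t-1)+o(1)\,]\big).$$
The continuous function $g(t)-\kappa_1(t-1)$ is negative at $t=1$ because $\lambda>0$, and negative for $t>1$ because $\kappa_1>\kappa$. It is thus at most a negative constant on $[1,z+1]$. There are $O(s)$ summands and $B\ge s^{1-\theta}$, so the total is $o(1)$. □

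### 3.3 Collapse to Standard Privacy

When $\delta$ decays quickly, the whole chain can be traversed with little additive error. Iterating (5) gives
$$\Pr[\mathcal M(x_0)\in E]\le e^{L_s(r)}\Pr[\mathcal M(x_r)\in E]+S_s(r),\qquad S_s(r):=\sum_{j=1}^r\delta(s_j)e^{L_s(j-1)}. \tag{6}$$
The additive term is controlled by the series
$$\sum_{j\ge1}\delta(j)\,e^{\epsilon(1)+\dots+\epsilon(j-1)}. \tag{7}$$

**Lemma 3.6.** (a) If (7) converges, then $\sup_{n\ge s}S_s(n)\to0$ as $s\to\infty$.

(b) For a power schedule with $\lambda\ge1$ and $s\ge2/\theta$, we have $S_s(r)\le r\,e^{-\theta\Phi(s-1)/2}$.

*Proof.* (a) We have $S_s(n)\le\sum_{j\ge1}\delta(\max(j,s))e^{L(j-1)}$. Convergence of (7) forces $\delta(s)\to0$, so the claim follows by dominated convergence.

(b) Let $J=\max(j,s)$. Since $\Phi'$ decreases,
$$L_s(j-1)\le\int_0^J\Phi'(\max(t,s)-1)\,dt=s\Phi'(s-1)+\Phi(J-1)-\Phi(s-1).$$
Also $\delta(s_j)\le e^{-\Phi(J-1)}$, so each summand is at most $\exp(s\Phi'(s-1)-\Phi(s-1))$. Finally, for $s\ge2/\theta$,
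$$\frac{s\Phi'(s-1)}{\Phi(s-1)}=\frac{(1-\theta)s}{s-1}\le\frac{1-\theta}{1-\theta/2}\le1-\frac\theta2 .\qquad\square$$

The last input $x_n$ is the same for every $x_0$. A single distribution therefore covers all the good outputs of $\mathcal M$, and a standard mechanism can search it.

**Theorem 3.7.** Let $\ell(\mathbf d,y)\ge0$ be a measurable loss that changes by at most $1/n$ when one row changes, and let $\beta,\gamma\in(0,1)$. For every endogenously private $\mathcal M$, there is a $\rho$-private $\mathcal M'$ that ignores preferences, with
$$\rho=\frac{2\,(L(n)+\ln(3/\beta))}{\gamma n},$$
such that the following holds on every input with $S_s(n)\le1/3$. If $\mathcal M$ has loss at most $\alpha$ with probability at least $2/3$, then $\mathcal M'$ has loss at most $\alpha+\gamma$ with probability at least $1-\beta$.

*Proof.* Let $\mu$ be the distribution of $\mathcal M(x_n)$. Let $\mathcal M'$ sample with density proportional to $e^{-\rho n\ell(\mathbf d,y)/2}$ with respect to $\mu$. This is the exponential mechanism [16], so it is $\rho$-private. By (6), $\mu\{y:\ell(\mathbf d,y)\le\alpha\}\ge e^{-L(n)}/3$. The probability of loss above $\alpha+\gamma$ is thus at most $3e^{L(n)-\rho n\gamma/2}=\beta$. □

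Consider the introductory schedule of [13], $\epsilon(s)=1/\sqrt{s+1}$ and $\delta(s)=e^{-2\sqrt s}$. Here $L(n)\le2\sqrt n$, and Lemma 3.6(b) gives $S_s(n)\le1/3$ for $s\ge1+4\ln^2(3n)$. For fixed $\beta,\gamma$ we get $\rho=O(\epsilon(n))$. On these inputs, and up to additive loss $\gamma$, endogenous privacy thus does no better than pure privacy at a constant multiple of the *smallest* $\epsilon$ in the schedule.

For counts we can find the optimal error. Let $\mathcal D=[0,1]^m$ and $f(\mathbf d)=\sum_i d_i$. A mechanism has *error $\alpha$ at $\mathbf v$* if, for every $\mathbf d$, its output on $(\mathbf d,\mathbf v)$ is within $\alpha$ of $f(\mathbf d)$ in the maximum norm with probability at least $2/3$.

**Theorem 3.8.** Consider a power schedule with $A=1$ and $\lambda\ge1$. At every $\mathbf v$ with demand $s\ge K(\ln 2m)^{1/(1-\theta)}$, the optimal error of an endogenously private mechanism is
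$$\Theta\left(\min\left\{n,\ ms^\theta+m^{1/(1-\theta)}\right\}\right).$$
Here $K$ and the implicit constants depend only on $\theta$. One mechanism, which is private even with $\delta\equiv0$, attains the bound at all such $\mathbf v$.

The proof is in Appendix A. If the demand were public, the norm-based mechanism of [12] would have error $O(ms^\theta)$. The second term is the cost of protecting the preferences.

## 4 Optimal Endogenous Mechanisms

### 4.1 A Class of Selection Rules

A *selection rule* is a sequence $(\pi_k)_{k\ge0}$ of distributions on $(0,\infty)$, which does not depend on $n$. It is *valid* for a schedule if, for every $n$ and every analysis $\mathcal A$, drawing $\rho\sim\pi_{\lceil s\rceil}$ and publishing $(\rho,\mathcal A_\rho(x))$ is endogenously private. Our rules have the following form.

---

**Mechanism 1** First-Success Selection

**Parameters:** For each integer $u\ge u_0$, a number $\rho_u>0$ and probabilities $p_u(k)\le1/2$, with $\sum_u p_u(k)=\infty$ for every $k$.

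1. $k\leftarrow\lceil\sum_i v_i\rceil$.
2. For $u=u_0,u_0+1,\dots$, flip an independent coin with success probability $p_u(k)$, and stop at the first success.
3. Publish $\rho_u$ and $\mathcal A_{\rho_u}(x)$.

---

We call $k$ the *level* of the input. If the larger level of two neighbors is $j$, then the other is $j$ or $j-1$. By monotonicity it suffices to prove (1) for them with parameters $(\epsilon(j),\delta(j))$.

**Theorem 4.1.** Fix $\theta,\lambda\in(0,1)$ and $0<\kappa'<\kappa(\theta,\lambda)$. Every $(\theta,\lambda)$-power schedule has a valid selection rule under which $\Pr[\rho\ge\kappa'\epsilon(s)]\to1$ as $s\to\infty$, uniformly in the scale $A$. Moreover, $\mathrm E[1/\rho]$ is finite at every demand.

To define the rule, take $\tau$ from (3) and $\kappa'<\kappa_1<\kappa$. Set
$$\rho_u=\kappa_1\epsilon(u),\qquad H_u=\lceil\tau u\rceil,\qquad w_u=u^{-(1+\theta)/2},$$
$$p_u(k)=\begin{cases}w_u & k\le u,\\[2pt] w_u\exp\left(-\sum_{i=u+1}^k(\epsilon(i)-\rho_u)\right) & u<k\le H_u,\\[2pt] 0 & k>H_u.\end{cases}$$
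Each coin fades at the fastest rate its analysis permits, and is switched off once $\delta$ can absorb it. The weights $w_u$ are large enough that some coin near $k$ succeeds, and small enough that the failed coins reveal little.

### 4.2 Privacy and Accuracy of the Rule

The theorem follows from two lemmas.

**Lemma 4.2.** There is $u_0$, depending only on $\theta,\lambda,\kappa_1$, such that for all $u\ge u_0$ and $j>u_0$:

1. $\rho_u\le(1-\lambda)\epsilon(H_u)$;
2. $p_u(H_u)\le\delta(H_u+1)$;
3. $w_u\le1/2$, and $\bar w_j:=((j-2)/\tau)^{-(1+\theta)/2}\le\lambda^2\epsilon(j)/4$.

*Proof.* By (2) and (3), $(1-\lambda)\epsilon(H_u)/\epsilon(u)\to\kappa>\kappa_1$, which gives the first claim. They also give
$$\sum_{i=u+1}^{H_u}(\epsilon(i)-\rho_u)-\ln\frac1{\delta(H_u+1)}=Au^{1-\theta}\big(g(\tau)-\kappa_1(\tau-1)+o(1)\big).$$
This is eventually positive because $g(\tau)=\kappa(\tau-1)$, which gives the second claim. The third holds for large $u$ and $j$ because $\epsilon(j)\ge(j+1)^{-\theta}$ and $(1+\theta)/2>\theta$. □

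Let $P_k(u)=p_u(k)\prod_{u'<u}(1-p_{u'}(k))$ be the probability of stopping at $u$ on level $k$. Given $j$, call $u$ *live* if $H_u\ge j$. By Lemma 4.2(1), every live $u$ satisfies
$$\epsilon(i)-\rho_u\ge\lambda\epsilon(j)\qquad\text{for all } i\le j. \tag{8}$$
In particular, each $p_u(k)$ is nonincreasing in $k$.

**Lemma 4.3.** Let $j\ge1$. Every live $u$ satisfies
$$\left|\ln\frac{P_j(u)}{P_{j-1}(u)}\right|\le\epsilon(j)-\rho_u .$$
The other indices have total probability $0$ under $P_j$ and at most $\delta(j)$ under $P_{j-1}$.

*Proof.* If $u$ is not live, then $p_u(j)=0$, and $p_u(j-1)=0$ unless $H_u=j-1$. Since $\tau>1$, at most one $u$ has $H_u=j-1$. For this $u$, Lemma 4.2(2) gives $p_u(j-1)\le\delta(j)$.

For live $u$, write
$$\ln\frac{P_j(u)}{P_{j-1}(u)}=\ln\frac{p_u(j)}{p_u(j-1)}+\sum_{u'<u}\ln\frac{1-p_{u'}(j)}{1-p_{u'}(j-1)} .$$
The first term lies in $[-(\epsilon(j)-\rho_u),0]$ and the sum is nonnegative. As their signs are opposite, (8) shows that it suffices to bound the sum by $\lambda\epsilon(j)$. Since all coin probabilities are at most $1/2$, the sum is at most
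$$2\sum_{u'}\big(p_{u'}(j-1)-p_{u'}(j)\big).$$

A term here is nonzero only if $u'\le j-1\le H_{u'}$. In that case $j>u_0$ and $u'>(j-2)/\tau$, so $w_{u'}\le\bar w_j$. The index with $H_{u'}=j-1$, if there is one, contributes at most $\bar w_j$. By (8), a live $u'\le j-1$ contributes at most
$$\bar w_j\,e^{-\lambda\epsilon(j)(j-1-u')}\,(1-e^{-\epsilon(j)}).$$
These contributions total at most $\bar w_j(1-e^{-\epsilon(j)})/(1-e^{-\lambda\epsilon(j)})$, which is at most $\bar w_j/\lambda$ by concavity of $1-e^{-t}$. The sum is therefore at most $4\bar w_j/\lambda\le\lambda\epsilon(j)$, by Lemma 4.2(3). □

*Proof of Theorem 4.1.* Let $x,x'$ be neighbors with larger level $j$. If both have level $j$, they select $u$ with the same distribution. Only live indices occur, and these have $\rho_u\le\epsilon(j)$, so (1) holds.

Otherwise, apply Lemma 4.3. For live $u$, the probability of selecting $u$ changes by a factor of at most $e^{\epsilon(j)-\rho_u}$. The conditional probability of any event given $u$ changes by a factor of at most $e^{\rho_u}$. The remaining indices contribute at most $\delta(j)$. Summing over $u$ gives (1) in both directions, so the rule is valid.

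At level $k$, each coin $u\ge\max(k,u_0)$ succeeds with probability $w_u$. The selected index therefore exceeds $k+k^{(3+\theta)/4}$ with probability at most $\exp(-(1-o(1))k^{(1-\theta)/4})$. If it does not, then (2) gives $\rho\ge(\kappa_1-o(1))\epsilon(s)$, which is at least $\kappa'\epsilon(s)$ for large $s$.

Finally, for fixed $k$ the selected index exceeds $u$ with probability $\exp(-\Omega(u^{(1-\theta)/2}))$ as $u\to\infty$, while $1/\rho_u=O(u^\theta)$. So $\mathrm E[1/\rho]<\infty$. □

### 4.3 General Schedules

Without a power law, we can still say exactly when a valid rule exists.

**Theorem 4.4.** A schedule with $\epsilon(s)\to0$ has a valid selection rule if and only if the series (7) diverges.

*Proof.* Suppose (7) converges and $(\pi_k)$ is valid. By Lemma 3.6(a), some integer $k$ has $S_k(n)\le1/12$ for all $n\ge k$. Choose $\rho_0>0$ with $\pi_k([\rho_0,\infty))\ge1/2$. Apply the rule at demand $k$ to the analysis of Lemma 3.4, with $T=1$, $b=n$ and $N=\lfloor e^{\rho_0n}/3\rfloor$. It recovers $Y$ with probability at least $1/6$. Lemma 3.5 bounds this probability by $e^{L(n)}/N+1/12$. Since $L(n)=o(n)$, this is a contradiction for large $n$.

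Now suppose (7) diverges, so that $\delta$ is everywhere positive. We instantiate Mechanism 1 with $u_0=1$. Set $k_1=0$. Given $k_u$, let $p_u(j)=1/2$ for $j\le k_u$, and
$$p_u(j)=e^{-\epsilon(j)}\big(p_u(j-1)-\delta(j)/2\big)^+\qquad\text{for } j>k_u .$$
While $p_u(j)$ stays positive, step $j$ reduces $e^{L(j)}p_u(j)$ by $\delta(j)e^{L(j-1)}/2$. By divergence, there is a first level $k_{u+1}$ at which $p_u$ is zero. Set $\rho_u=\ln(1+\delta(k_{u+1})/2)$.

Only one coin changes between levels $j-1$ and $j$. Its two probabilities satisfy $p'\le p\le1/2$ and $p\le e^{\epsilon(j)}p'+\delta(j)/2$. Hence also
$$1-p'\le1-p+(e^{\epsilon(j)}-1)p'+\delta(j)/2\le e^{\epsilon(j)}(1-p)+\delta(j)/2 .$$
The selected index is a function of the coins, so it satisfies (1) in both directions with parameters $(\epsilon(j),\delta(j)/2)$.

Any $u$ that can be selected at level $j-1$ or $j$ has $k_{u+1}\ge j$. For such $u$, replacing $\mathcal A_{\rho_u}(x)$ by $\mathcal A_{\rho_u}(x')$ changes the probability of an event by at most $e^{\rho_u}-1\le\delta(j)/2$. Making this replacement first, and then changing the distribution of the index, gives (1) with parameters $(\epsilon(j),\delta(j))$. □

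For the introductory schedule of [13], $L(j-1)=2\sqrt j+O(1)$, so the terms of (7) are $\Theta(1)$. A valid rule exists, although by Theorem 3.3 it uses a vanishing fraction of $\epsilon$. If $\delta(s)$ is divided by $(s+1)^2$, no valid rule exists.

### 4.4 The Optimal Constant for Privacy Markets

In this subsection $v_i\ge0$ denotes a monetary valuation and $c>0$ the analyst's cost coefficient, as in [13, Mechanism 2]. That mechanism truncates valuations to $\bar v_i=\min(v_i,c\Delta)$ and selects the privacy level $q=(\sum_i\bar v_i/c-1)^+$. It charges the subjects privately, and publishes a noisy payment $P$ with mean $cq$ together with the result of an analysis.

With the recommended noise function $h(q)=\sqrt{q+\Delta}$, the analysis is run at parameter $\epsilon_f(q)=\Delta/\sqrt q$. For a purely private analysis ($\delta_f=0$), [13, Theorem 4.1] asserts the guarantee
$$\epsilon=C\,\epsilon_f(q),\qquad\delta=e^{-2\sqrt q} \tag{9}$$
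with $C=3$. Its proof uses basic composition, which does not account for $\epsilon_f$ differing between neighbors. The next theorem shows that no change of mechanism recovers the constant 3, and identifies its replacement.

**Theorem 4.5.** Fix $C>1$, and let $\Delta\ge2$, possibly depending on $n$. Consider mechanisms that select $q$ as above and satisfy (9).

1. Let $C<2+\sqrt2$. Along any sequence of valuation profiles with $q/\Delta\to\infty$ and $q/(n\Delta)\to0$, there is a task that an $\epsilon_f(q)$-private mechanism solves with probability at least $1/3$, and that every such market mechanism solves with probability $o(1)$.
2. Let $C>2+\sqrt2$. For every analysis there is such a mechanism, with the same charges as [13, Mechanism 2] and with $\mathrm E[P]=cq$. With probability tending to 1 as $q/\Delta\to\infty$, it runs the analysis at parameter at least $\epsilon_f(q)$, and the noise in $P$ has scale $O(c\sqrt q)$.

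*Proof.* Use $\bar v_i/(c\Delta)\in[0,1]$ as preferences, so that $q=(\Delta s-1)^+$. For $s\ge2$ we have $q=\Delta(s-1/\Delta)$. Hence (9) is a $(1/2,1/C)$-power schedule with scale $A=C\sqrt\Delta$. By (4),
$$C\kappa=C-\sqrt{2C-1}.$$
For $C>1$, this is less than 1 when $C<2+\sqrt2$ and greater than 1 when $C>2+\sqrt2$. The first claim is Theorem 3.3 with $\kappa'=1/C$.

For the second, choose $\kappa'<\kappa$ and $\eta\in(0,1)$ with $(1-\eta)\kappa'\ge1/C$. Let $\mathcal A_\rho$ run the given analysis at parameter $(1-\eta)\rho$, and also publish $P=c\,(q+\mathrm{Lap}(\Delta/(\eta\rho)))$. One row changes $q$ by at most $\Delta$, so $\mathcal A_\rho$ is $\rho$-private.

Select $\rho$ by Theorem 4.1. Validity gives (9), and $\mathrm E[P]=cq$ because $\mathrm E[1/\rho]$ is finite. With probability tending to 1, $(1-\eta)\rho\ge\epsilon_f(q)$. In that case the noise in $P$ has scale at most $c\sqrt q/\eta$. □

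The first claim covers the setting recommended in [13], where $\Delta=\ln n$ and $v_i,c=\Theta(1)$. At $C=3$, the usable parameter there is $(3-\sqrt5)\epsilon_f\approx0.76\,\epsilon_f$. The mechanism in the second claim leaves $q$, the charges and $\mathrm E[P]$ unchanged, so it has the same incentives, efficiency and expected budget as the original.

Other noise functions allowed in [13] fare worse. For $h(q)=(q+\Delta)^\theta$ and $\delta_f=0$, the asserted guarantee is a power schedule with $\lambda=(1-\theta)/(3\theta)$. Its usable fraction is zero for every $\theta\le1/4$.

## 5 Open Questions

Our exact constants concern purely private analyses and demands $s=o(n)$. If a fixed $\delta_f>0$ is added to the guarantee, the schedule is no longer a power schedule and Theorem 3.3 does not apply. Lemma 3.5 holds for every schedule and every $n$, and it would be interesting to know whether it always gives the usable parameter up to a constant factor.

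We also leave open whether $C=2+\sqrt2$ is itself attainable, and the optimal error for counts at demands below the range of Theorem 3.8.

## A Counting Query Proofs

*Proof of the lower bound in Theorem 3.8.* Let
$$r=\min\left\{n,\ \left\lfloor\max\{ms^\theta,\ m^{1/(1-\theta)}\}\right\rfloor\right\}.$$
For $s\ge2$ we have $\epsilon(s_j)\le2\max(j,s)^{-\theta}$, so
$$L_s(r)\le2\min\left\{rs^{-\theta},\ \frac{r^{1-\theta}}{1-\theta}\right\}\le\frac{2m}{1-\theta}.$$
Since $r\le m^{1/(1-\theta)}s^\theta$ and $s^{1-\theta}\ge K^{1-\theta}\ln2m$, Lemma 3.6(b) gives $S_s(r)\le1/3$ when $K$ is large enough.

Draw $Y$ uniformly from $[0,1]^m$. Give the first $r$ subjects in the chain the data $Y$, and give all others $0$. Then $f(\mathbf d)=rY$, while $x_r$ does not depend on $Y$. Any fixed output is within $\alpha$ of $rY$ with probability at most $(2\alpha/r)^m$. If $\mathcal M$ has error $\alpha$ at $\mathbf v$, averaging (6) over $Y$ gives
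$$\frac23\le e^{2m/(1-\theta)}\left(\frac{2\alpha}r\right)^m+\frac13 .$$
Hence $\alpha\ge r\,e^{-2/(1-\theta)}/6$. □

*Proof of the upper bound in Theorem 3.8.* On an input of demand $s$, sample $y\in\mathbb R^m$ with density proportional to
$$\exp\left(-\tfrac13\,\Phi\big(s+4+\|y-f(\mathbf d)\|_\infty\big)\right),$$
and clip each coordinate to $[0,n]$. Clipping never increases the error, and makes it at most $n$.

For privacy, consider neighbors with larger demand $s$. The two arguments of $\Phi$ are at least $s+3$ and differ by at most 2. The logarithms of the unnormalized densities thus differ by at most $\frac23\Phi'(s+3)$. By translation invariance the normalizing constant depends only on the demand, so its logarithm changes by at most $\frac13\Phi'(s+3)$. The total is $\Phi'(s+3)$. This is at most $\epsilon(s)$, by Definition 3.2 when $s\ge2$, and because $\epsilon(s)\ge\epsilon(2)\ge\Phi'(3)$ when $s<2$.

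For accuracy, the error $W=\|y-f(\mathbf d)\|_\infty$ before clipping has density proportional to $w^{m-1}e^{-\Phi(s+4+w)/3}$. Integration by parts gives
$$\mathrm E\left[W(s+4+W)^{-\theta}\right]=3m .$$
By Markov's inequality, $W\le9m(s+4+W)^\theta$ with probability at least $2/3$. If $W\le s+4$, this implies $W\le18m(s+4)^\theta$. Otherwise it implies $W\le(18m)^{1/(1-\theta)}$. □
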